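# Convergence of Finite-Precision Optimistic Q-Learning to Collusion in Symmetric Dilemmas with Fine Action Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A greedy Q-learner with large initial values learns a near-optimal policy in an MDP. We study what several such learners do against one another in a repeated game with continuous deterministic payoffs. Each learner is stateless, sees only its own payoff, and is always greedy. It chooses among $A$ actions on a grid, draws its optimistic initial values independently from a sufficiently wide range, and stores values to a fixed precision $h$ by randomized rounding.

Let $w$ be the largest payoff that all agents can receive at once. Suppose that the game is symmetric, the learners have equal parameters, and no proper coalition can obtain $w$ against a fixed threat by the others. We prove that, for every constant learning rate in $(0,1)$ and every small $h$ that does not divide $w$, play stops at a profile that pays every agent more than $w-h$, with probability tending to one as $A\to\infty$. Hence any number of such firms share the monopoly profit, up to the precision, in standard Cournot and logit Bertrand markets. For asymmetric games and unequal learners we prove a dichotomy: the outcome is nearly Pareto efficient, unless the estimates of some proper coalition fall to a level that it can secure against the threat.

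## 1 Introduction

An agent that learns by trial and error often shares its environment with other learners. Pricing programs are the leading example. Each is designed as if it faced a fixed environment, and the basic question is what they converge to together.

Q-learning [17] is the most studied such program, and it is commonly run with optimistic initial values. Even-Dar and Mansour [9] justified this practice for a single agent. They proved that with large enough initial values the greedy learner's value estimate never falls much below the optimal value, so that its policy becomes nearly optimal. In a game there are two candidates for the optimal value: what an agent can get by best responding, and what the agents can get by cooperating.

In simulations, Q-learners often earn more than the competitive profit [4, 7, 16]. The closest experiments to our setting are those of Asker, Fershtman and Pakes [4], whose learners are stateless and greedy and have random optimistic initial values.

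The proofs we know that select a collusive outcome for such value-based learners deal mainly with two players and two actions [6, 8, 10, 16]. Among them, Bertrand et al. [6] use the optimism of [9] in the iterated prisoner's dilemma. Banchio and Mantegazza [5] explain partial collusion through a fluid approximation. Askenazi-Golan et al. [2] treat general repeated games and show that a large set of outcomes is attainable, which leaves open which one is selected.

Our main result, Theorem 5.3, identifies the selected payoff for any number of players in a broad class of continuous symmetric games. For learners with equal parameters and a fine action grid, the optimism invariant of [9] survives with the *cooperative* value in place of the optimal value. The learners do not observe one another and share no randomness. Our second result, Theorem 4.4, is the dichotomy for arbitrary continuous games and unequal learners.

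The mechanism is a separation of time scales that comes from the number of actions, so the learning rate need not be small. The value of the current action moves quickly. The best value among the other actions, which we call the floor, falls only after order $A$ actions have been rejected. The agents therefore sample many joint actions at each floor, and they stop at the first floors that can all be met.

Falling aspirations have been used before to produce cooperation, most directly by Stimpson and Goodrich [15]; see also [1, 12, 13]. The idea that one dissatisfied agent can unsettle all the others appears in [14]. Those papers study rules that are built around aspirations or trial and error. A Q-learner has no such rule: the actions it searches at a given floor are determined by its earlier rewards. The main work below is to prove that this search remains rich (Lemma 4.3) and that the floors descend together (Lemmas 5.1 and 5.2).

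The results have three main limitations. Values lie on a lattice, as in [8], whose spacing is arbitrarily small but fixed before $A$ grows. We do not bound how large $A$ must be. We do not treat $\epsilon$-greedy exploration or learners with state.

## 2 The Model

**Definition 2.1** *A game consists of $N\ge2$ agents and continuous payoff functions $u_i:[0,1]^N\to[0,1]$. A point of $[0,1]^N$ is a profile. The game is symmetric if permuting the agents' actions permutes their payoffs in the same way.*

The game is repeated at steps $t=0,1,\dots$. Each agent chooses from the grid $\{1/A,2/A,\dots,1\}$ and observes only its own payoff. The *cooperative value* is
$$w=\max_{a\in[0,1]^N}\ \min_i u_i(a).$$

Fix any profile $z$, called the *threat*. It is used only in the analysis. A *coalition* is a nonempty proper subset $S$ of the agents.

**Definition 2.2** *A coalition $S$ secures a vector $y\in\mathbb R^N$ if it has a joint action $a_S$ with $u_i(a_S,z_{-S})\ge y_i$ for all $i\in S$. The vector $y$ is exposed if no coalition secures it.*

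This is blocking in the sense of Aumann's $\alpha$-core [3], with the outsiders' actions fixed. Raising coordinates of an exposed vector leaves it exposed. Let
$$v=\max_S\ \max_{a_S}\ \min_{i\in S}u_i(a_S,z_{-S}).$$
Every vector whose coordinates all exceed $v$ is exposed.

**Definition 2.3** *A symmetric dilemma is a symmetric game together with a threat for which $v<w$.*

Section 6 gives examples. Throughout, $A\to\infty$ with everything else fixed, and *w.h.p.* means with probability tending to one. Constants may depend on anything except $A$.

We often use the following Chernoff bound. If each of $J$ successive trials succeeds with conditional probability at least $p$, then at least $pJ/2$ of them succeed, except with probability $e^{-pJ/8}$. A trial that never starts is counted as a success.

## 3 Optimistic Q-Learning

A stateless Q-learner that plays $a$ and receives $r$ updates
$$Q(a)\leftarrow(1-\alpha)Q(a)+\alpha\big(r+\gamma\max_bQ(b)\big).$$
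For a greedy learner the maximum is $Q(a)$ itself. Hence $(1-\gamma)Q$ obeys the same rule with discount $0$ and learning rate $\alpha(1-\gamma)$. We therefore take $\gamma=0$, in which case a value is optimistic if it is at least $1$.

Fix a precision $h>0$, and call its multiples *levels*. *Randomized rounding* sends a number $x$ to the level $y$ with probability $\max\{0,1-|x-y|/h\}$. Agent $i$ has a learning rate $\alpha_i\in(0,1)$ and an initial range $[M_i,M_i']$ that satisfy
$$1\le M_i\le(1-\alpha_i)(M_i'-h).\tag{1}$$
Thus all initial values are optimistic, and their range is at least one learning step wide. The agent runs the following algorithm, using private randomness.

1. Choose the values $Q^i(a)$ independently and uniformly from the levels in $[M_i,M_i']$.
2. At each step, keep the current action if it still maximizes $Q^i$. Otherwise, and at step $0$, *draw* a maximizer uniformly at random.
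3. After playing $a$ and receiving $r$, replace $Q^i(a)$ by the randomized rounding of $(1-\alpha_i)Q^i(a)+\alpha_ir$.

All values stay in $[0,\max_iM_i']$. Let $n$ be the number of levels in this interval.

The *floor* $F^i$ of agent $i$ is the largest value of an action other than its current one. Its *list* is the set of non-current actions with that value. Before step $0$ there is no current action.

An agent draws when its current value has fallen below its floor, and it draws from its list. The abandoned action has a value below the floor, so it does not join the list. When the last entry is drawn, the list is *used up*, the floor falls, and a new list is *opened*. In particular, floors never rise. A *restart* is a step at which every agent draws and no floor changes.

**Lemma 3.1**

*(a) If at some step every agent receives at least its floor, then nobody ever draws again.*

*(b) If agent $i$ receives at most $F^i-\theta$, where $\theta>0$, then its current value falls by at least $h$ with probability at least $\min\{1,\alpha_i\theta/h\}$.*

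*(c) The profile is eventually a constant $a^\infty$, and the floor vector is eventually a constant $F_\infty$. With probability one, $u_i(a^\infty)\ge F^i_\infty$ for every $i$.*

**Proof:** The value $x$ of the action played is at least $F^i$. In (a), the updated value before rounding is at least the level $F^i$, and so it is at least $F^i$ after rounding. In (b), the updated value before rounding is at most $x-\alpha_i\theta$.

For (c), each agent opens at most $n$ lists and hence draws at most $nA$ times. If a grid profile pays some agent less than its floor, then by (b) there is a fixed positive probability of $n$ consecutive falls, which force a draw. So with probability one such a profile is not kept forever. **Q.E.D.**

Next we show that a list keeps its composition until it is almost used up.

**Lemma 3.2** *W.h.p. the following holds for every list and every interval $I\subseteq[0,1]$. As long as the list has at least $A^{3/4}$ entries, the fraction of them in $I$ is within $A^{-1/12}$ of what it was at the opening.*

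**Proof:** We may order a list uniformly at random when it is opened, and draw in that order. By Hoeffding's inequality for sampling without replacement [11], the number of entries of $I$ among the last $j$ deviates from its mean by more than $A^{2/3}$ with probability at most $2\exp(-2A^{1/3})$. Take a union bound over at most $Nn$ lists, $A^2$ grid intervals and $A$ values of $j$. **Q.E.D.**

## 4 General Games

In this section the game is arbitrary and the agents' parameters may differ.

There are finitely many possible floor vectors. By compactness, there is therefore a constant $\theta\in(0,h/4]$ such that for every exposed floor vector $y$, every coalition $S$ and every $a_S$,
$$u_i(a_S,z_{-S})\le y_i-2\theta\quad\text{for some }i\in S.\tag{2}$$
Let $\lambda=\min_i\alpha_i\theta/h$.

Partition $[0,1]$ into finitely many equal intervals, called *bins*, and call a product of $N$ bins a *box*. Take the bins so small that every $u_i$ varies by at most $\theta$ on every box. The *threat bin* of agent $i$ is the bin that contains $z_i$.

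A list is *$c$-stocked* if it had at least $cA$ entries in every bin when it was opened. It is *$c$-good* at a given time if it has at least $A^{3/4}$ entries and every bin holds at least a fraction $c/2$ of them. By Lemma 3.2, w.h.p. every $c$-stocked list is $c$-good until fewer than $A^{3/4}$ entries remain.

First we show that a single draw can lead to a restart in any box. Let $k=Nn$.

**Lemma 4.1** *For every $c\in(0,1)$ there is $p>0$ such that the following holds for large $A$. Suppose that at the start of step $t$ the floors are exposed and some agent must draw. Then for every box $B$, with conditional probability at least $p$, either*

*(i) an agent whose list is not $c$-good at the start of step $t$ draws during steps $t,\dots,t+k$, or*

*(ii) step $t+k$ is a restart whose profile lies in $B$.*

**Proof:** We prescribe the following outcomes, and stop prescribing if (i) occurs.

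- Every draw at steps $t,\dots,t+k-1$ lies in the drawing agent's threat bin.
- At each of these steps, every agent $i$ that receives at most $F^i-\theta$ sees its current value fall by at least $h$.
- Every draw at step $t+k$ lies in the drawing agent's bin of $B$.

For large $A$, each prescribed draw has conditional probability at least $c/3$. Each prescribed fall has conditional probability at least $\lambda$. So the prescription is met with probability at least $p=(c\lambda/3)^{N(k+1)}$.

Assume that it is met and that (i) does not occur. Then no list is used up, and no floor changes.

Let $S$ be the set of agents that have not drawn since the start of step $t$. After the draws of step $t$ it is a proper subset, and the agents outside it play in their threat bins. While $S$ is nonempty and unchanged, (2) gives a fixed member $i$ that receives at most $F^i-\theta$ at every step. Its value falls at every step, so $S$ shrinks within $n$ steps. Hence all agents are in their threat bins by step $t+(N-1)n$.

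From then until step $t+k-1$, applying (2) to singletons shows that every agent $i$ receives at most $F^i-\theta$. So each agent draws within $n$ further steps. A newly drawn action has value $F^i$, and one fall puts it below the floor. The agent therefore draws again at every later step up to $t+k$. All agents thus draw at step $t+k$, which gives (ii). **Q.E.D.**

Repeating this experiment shows that no stocked list is used up before every box has been tried many times.

**Lemma 4.2** *For every $c\in(0,1)$ there is $c'>0$ such that w.h.p. the following holds. Suppose that a list is used up at step $T$, that the floors are exposed at the start of that step, and that all lists opened earlier are $c$-stocked. Then, between the opening of this list and step $T$, every box contains the profiles of at least $c'A$ restarts.*

**Proof:** There are boundedly many agents, levels and boxes, so we may fix one of each. Start a trial of Lemma 4.1 whenever the agent must draw from its list at this level, the floors are exposed, and no trial is running.

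A trial covers at most $k+1$ of the agent's draws. Under the hypothesis, at least $J=\lfloor cA/(k+1)\rfloor-1$ trials are therefore completed before step $T$. W.h.p. at least $pJ/2$ of them succeed.

Successes of type (i) use distinct draws from lists that are not $c$-good. By Lemma 3.2, w.h.p. there are at most $NnA^{3/4}$ such draws before step $T$. The other successes are of type (ii), so we may take $c'=pc/(4(k+1))$. **Q.E.D.**

Now we show that the lists are indeed stocked. Below the initial range, a list consists entirely of actions that were abandoned earlier. The restarts at one level supply the lists at lower levels.

**Lemma 4.3** *There is $c\in(0,1)$ such that w.h.p. the following holds. Each agent's first list is at the top level of its initial range and is $c$-stocked. Whenever an agent uses up a list at a step that starts with exposed floors, its floor falls by exactly $h$ and its new list is $c$-stocked.*

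**Proof:** A non-current action whose value is below the floor keeps that value until the floor reaches it. By the law of large numbers, there is $c_1\in(0,1)$ such that w.h.p. every level of every initial range starts with at least $c_1A$ actions from every bin. This proves the claim for these levels.

Order the lists by opening time, breaking ties arbitrarily. We define constants $c_1\ge c_2\ge\dots\ge c_{Nn}>0$ and prove the claim for the $\ell$-th list with constant $c_\ell$.

Suppose that list $\ell+1$ is opened when agent $i$ uses up its list at level $y+h$, where $y<M_i$, and that the floors were exposed at the start of that step. Fix a bin $I$ and a point $a_i\in I$, and let $r=u_i(a_i,z_{-i})$. By (2), $r\le y+h-2\theta$.

Let $y'$ be the smallest level satisfying
$$y'\ge y+h\qquad\text{and}\qquad(1-\alpha_i)y'+\alpha_ir\ge y-h/2.$$
By (1), the agent's top level satisfies both conditions, so $y'$ does not exceed it. By induction, the agent has used up a list at level $y'$.

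Let $B$ be the box formed by $I$ and the other agents' threat bins. Lemma 4.2, applied with $c_\ell$, gives at least $c_\ell'A$ restarts in $B$ while agent $i$ had floor $y'$.

At each such restart, the updated value before rounding is $x=(1-\alpha_i)y'+\alpha_iu$, where $|u-r|\le\theta\le h/4$. Hence $x\ge y-3h/4$. If $y'=y+h$, then $x\le y+h-\alpha_i\theta$. Otherwise the minimality of $y'$ gives $x\le y+3h/4$. In both cases $x$ is rounded to $y$ with probability at least $\lambda$. When this happens, an action of $I$ is abandoned with value $y$.

Apply the Chernoff bound to the first $\lceil c_\ell'A\rceil$ such restarts. W.h.p. they leave at least $\lambda c_\ell'A/2$ actions of $I$ at level $y$. This holds for every bin, so the new list is at level $y$, and we may take $c_{\ell+1}=\min\{c_\ell,\lambda c_\ell'/2\}$.

There are boundedly many choices of $\ell,i,y$ and $I$, so all the events used hold simultaneously w.h.p. Take $c=c_{Nn}$. **Q.E.D.**

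We can now prove the dichotomy.

**Theorem 4.4** *Consider any game as in Definition 2.1, any threat, and learners that satisfy (1). W.h.p. at least one of the following holds.*

*(a) No profile pays every agent $i$ at least $u_i(a^\infty)+3h$.*

*(b) Some coalition secures the final floor vector $F_\infty$.*

**Proof:** We work on the events of Lemmas 3.1, 4.2 and 4.3. Suppose that both alternatives fail. Then $F_\infty$ is exposed, and hence so is every earlier floor vector. Thus all lists are $c$-stocked, and floors fall one level at a time. Moreover, some profile $b$ has $u_i(b)\ge F^i_\infty+3h$ for all $i$.

Each floor starts above $F^i_\infty+2h$, since this number is less than $1$. Let $j$ be an agent that is last to reach its level $F^j_\infty+2h$. It opens a list there and later uses it up. In between, every profile in the box of $b$ pays every agent at least its floor.

By Lemma 4.2, a restart in this box occurs before the list is used up. By Lemma 3.1(a), nobody draws after that restart, which is a contradiction. **Q.E.D.**

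## 5 Symmetric Dilemmas

In this section we exclude alternative (b) for a symmetric dilemma played by learners with common parameters $\alpha,M,M'$. Their tables and actions differ from the first step, so equal parameters do not make them move in lockstep. We show that their floors nevertheless stay together.

Assume that $h<w-v$ and that $w$ is not a level. Let $y_0>y_1>\dots>y_m$ be the consecutive levels from the top of the initial range down to the first level below $w$. Then
$$y_{m-1}>w>y_m>w-h>v.$$
In particular, the floors are exposed as long as they are all at least $y_m$.

Refine the bins so that some box $B^*$ pays every agent at least $y_m$ throughout. This is possible because $y_m<w$. Let $c$ and $p$ be the constants of Lemmas 4.3 and 4.1 for these bins.

For a continuous function $\varphi$ of an action and a level, with $|\varphi|\le1$, let
$$X^i_\varphi(t)=\sum_a\varphi\big(a,Q^i_t(a)\big),$$
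where $Q^i_t$ is the table at the start of step $t$. We say that the tables are *balanced* at a random time $\tau$ if, for all $\varphi,i,i'$,
$$\mathbf 1\{\tau<\infty\}\,\big(X^i_\varphi(\tau)-X^{i'}_\varphi(\tau)\big)/A\ \to\ 0\quad\text{in probability.}$$

Let $\tau_j$ be the first step that starts with all floors at most $y_j$, or $\infty$ if there is none. We prove the following statement by induction on $j\le m$.

> $(H_j)$ W.h.p. no floor is below $y_j$ up to time $\tau_j$. The number of draws from lists at level $y_j$ before $\tau_j$ is $o(A)$ in probability. The tables are balanced at $\tau_j$.

Since $\tau_0=0$, the statement $(H_0)$ follows from the law of large numbers.

Let $\sigma_j$ be the first step $t\ge\tau_j$ that starts with some list having fewer than $2A^{3/4}$ entries. We first treat the period from $\tau_j$ to $\sigma_j$.

**Lemma 5.1** *If $j<m$ and $(H_j)$ holds, then the tables are balanced at $\sigma_j$.*

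**Proof:** We restrict attention to the event $\tau_j<\infty$. At time $\tau_j$, w.h.p. all lists are at level $y_j$ and have at least $cA/2$ entries.

Let $\nu^i_t$ be the uniform distribution on the list of agent $i$, and fix a metric for weak convergence of distributions on $[0,1]$. Apply balance to functions $\varphi$ supported on level $y_j$. It shows that the distances between the distributions $\nu^i_{\tau_j}$ tend to zero in probability. By Lemma 3.2, each of them changes by $o(1)$ up to time $\sigma_j$.

Consequently there is a deterministic sequence $\delta_A\to0$ such that w.h.p. every step in $[\tau_j,\sigma_j)$ starts in a *regular* state, meaning that:

- all floors equal $y_j$;
- every list has at least $2A^{3/4}$ entries, of which each bin holds at least a fraction $2c/3$;
- the distributions $\nu^i_t$ are within $\delta_A$ of one another.

At every profile some agent receives at most $w$, and $w<y_j$. By Lemma 3.1(b), while all floors equal $y_j$, a draw occurs within the next $n$ steps with conditional probability at least a constant $p_1>0$. There are at most $NA$ draws at this level. So w.h.p. $\sigma_j-\tau_j\le C_1A$ for a constant $C_1$.

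Fix $\varphi,i,i'$ and an integer $L$. Divide the time after $\tau_j$ into blocks of $L$ steps, and consider a block that starts in a regular state. For large $A$, all lists remain $c$-good for the next $L+n+k$ steps.

By the previous paragraph and Lemma 4.1, a period of $n+k+1$ steps starting in this block contains a restart with conditional probability at least $pp_1$. So the expected number of steps of the block that precede its first restart is at most $C_2=(n+k+1)/(pp_1)$. The constants $C_1$ and $C_2$ do not depend on $L$. Each step changes $X^i_\varphi-X^{i'}_\varphi$ by at most $4$.

At a restart, every agent takes a new action of value $y_j$. From then to the end of the block, the increment of $X^i_\varphi$ is determined by the roundings and by the next $L$ actions in each agent's drawing order. Let $f_i$ be its expectation over the roundings, regarded as a function of these $NL$ actions.

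The function $f_i$ is continuous, because $\varphi$, the payoffs and the rounding probabilities are continuous. By symmetry, $f_i$ and $f_{i'}$ have equal means when all $NL$ actions are independent and have one common distribution.

The actual draws are within $o(1)$ in total variation of independent samples from the agents' respective lists. The distributions of these lists are within $o(1)$ of one another. The mean of $f_i$ is a continuous function of these $N$ distributions, and by compactness it is uniformly continuous. Hence the actual means of $f_i$ and $f_{i'}$ differ by $o(1)$, uniformly over regular starting states.

For large $A$, it follows that the conditional mean of the change of $X^i_\varphi-X^{i'}_\varphi$ over such a block is at most $4C_2+1$ in absolute value. Apply Azuma's inequality to those of the first $\lceil C_1A/L\rceil$ blocks that start before $\sigma_j$ in a regular state. W.h.p. the total change from $\tau_j$ to $\sigma_j$ is at most
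$$(4C_2+1)\,C_1A/L+o(A)$$
in absolute value. Since $L$ is arbitrary, balance at $\tau_j$ implies balance at $\sigma_j$. **Q.E.D.**

Next we show that the agents that reach a new level first pull the others after them.

**Lemma 5.2** *If $j<m$, then $(H_j)$ implies $(H_{j+1})$.*

**Proof:** On the event $\sigma_j=\infty$, w.h.p. no floor ever falls below $y_j$, and there is nothing to prove. So suppose that $\sigma_j<\infty$.

Apply Lemma 5.1 to the indicator of level $y_j$. Since one list has fewer than $2A^{3/4}$ entries at time $\sigma_j$, all the lists are short. More precisely, there is a deterministic sequence $g_A=o(A)$, with $g_A\to\infty$, such that w.h.p. they have at most $g_A$ entries in total.

Call an agent *late* if its floor is still $y_j$. By Lemmas 3.2 and 4.3, w.h.p. the following holds until $cA/2$ draws have been made after $\sigma_j$: every agent that is not late has floor $y_{j+1}$ and a $c$-good list.

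From $\sigma_j$ on, start a trial of Lemma 4.1, with any box, whenever someone is late, someone must draw, the floors are exposed, and no trial is running. Let $J=\lceil4g_A/p\rceil$. The first $J$ trials cover at most $N(k+1)J=o(A)$ draws, so the previous paragraph applies to all of them.

A success of either type therefore includes a draw from a list at level $y_j$. Only $g_A$ such draws are available, whereas w.h.p. $J$ trials would produce at least $2g_A$ successes. Hence w.h.p. fewer than $J$ trials start.

It follows that only $o(A)$ draws occur between $\sigma_j$ and $\tau_{j+1}$, whether or not $\tau_{j+1}$ is finite. So no list at level $y_{j+1}$ is used up in this period. Only $o(A)$ table entries change, so balance is preserved. **Q.E.D.**

Our main theorem follows.

**Theorem 5.3** *Consider a symmetric dilemma with any number of agents. Let all agents run the algorithm of Section 3 with common parameters satisfying (1), where $h<w-v$ and $w$ is not a multiple of $h$. Then play stops changing after finitely many steps, and*
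$$\lim_{A\to\infty}\Pr\big[\,u_i(a^\infty)>w-h\ \text{ for every }i\,\big]=1.$$
*Moreover, w.h.p. $\max_aQ^i_t(a)>w-h$ for every agent $i$ and every time $t$.*

**Proof:** By Lemma 3.1(c), it suffices to show that w.h.p. no floor ever falls below $y_m$. By Lemma 5.2, $(H_m)$ holds.

Suppose that some list at level $y_m$ is used up, and consider the first one. Up to that step the floors are exposed and all lists are $c$-stocked. By Lemma 4.2, at least $c'A$ restarts in $B^*$ occur during the life of this list.

By $(H_m)$, only $o(A)$ of them precede $\tau_m$. So one of them occurs when all floors equal $y_m$. It pays every agent at least its floor, and by Lemma 3.1(a) nobody draws again. This contradicts the assumption that the list is used up. **Q.E.D.**

The constant $w$ cannot be increased, since no profile pays every agent more than $w$. Some condition on the initial values is also needed. If they are all $0$, then by Lemma 3.1(a) the agents keep their first random profile forever.

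## 6 Examples

We now apply the theorems to standard models. Payoffs are mapped into $[0,1]$ by a common increasing affine map. We state the conclusions, including $h$ and the floors, in the original units.

**Lemma 6.1** *Consider a symmetric game in which each payoff is nonincreasing in the other agents' actions. Then $w=\max_xu_1(x,\dots,x)$. If $u_1(x,\dots,x,1)<w$ for every $x$, then the game is a symmetric dilemma with threat $(1,\dots,1)$.*

**Proof:** In any profile, an agent with the smallest action $x$ receives at most $u_1(x,\dots,x)$. This gives the formula for $w$.

If the outsiders of a coalition play $1$, then a member with the smallest action $x$ receives at most $u_1(x,\dots,x,1)$. By compactness, $v<w$. **Q.E.D.**

**Cournot competition.** Firm $i$ produces $x_i\in[0,\bar x]$ and earns $x_i\big(P(\sum_jx_j)-\kappa\big)$. The inverse demand $P$ is continuous and nonincreasing, and $P(0)>\kappa\ge P(\bar x)$. Let $\Pi>0$ be the monopoly profit. Then $w=\Pi/N$. The threat of producing $\bar x$ gives $v=0$.

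**Logit price competition.** This is the demand model used in [7]. Firm $i$ sets a price $x_i\in[\underline x,\bar x]$, where $\underline x\ge\kappa$. For constants $b$ and $\mu>0$, it earns
$$(x_i-\kappa)\,\frac{e^{(b-x_i)/\mu}}{1+\sum_je^{(b-x_j)/\mu}}.$$
The first-order conditions show that a monopolist owning all the firms charges the same price $x^*=\kappa+\mu+\Pi$ for every product, where $\Pi$ is its profit.

Assume that $\underline x<x^*\le\bar x$, so that $w=\Pi/N$. Profits are nondecreasing in rivals' prices, and strictly increasing for a firm that charges $x^*$. Every other common price earns less than $w$. So Lemma 6.1 applies with the order of the prices reversed.

**Public goods.** Agent $i$ contributes $x_i\in[0,1]$ and receives $\frac\beta N\sum_jx_j-x_i$, where $1<\beta<N$. Contributing nothing is strictly dominant. Taking it as the threat gives $w=\beta-1$ and $v=\max\{0,\beta-1-\beta/N\}<w$.

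**Corollary 6.2** *Let the learners and the precision be as in Theorem 5.3, and let $N\ge2$ be arbitrary. In both markets above, w.h.p. every firm eventually earns more than $\Pi/N-h$ at every step. In the public goods game, w.h.p. the final average contribution exceeds $1-h/(\beta-1)$.*

Theorem 4.4 also gives a conclusion for firms that use different learning rates and initial ranges.

**Corollary 6.3** *Consider the Cournot market above with any learners that satisfy (1). W.h.p. either the final total profit exceeds $\Pi-3Nh$, or the floor of some firm falls to zero profit or below.*

**Proof:** If all final floors are positive, then $F_\infty$ is exposed and all final profits $u_i$ are positive. Suppose also that $\sum_i(u_i+3h)\le\Pi$. Dividing the monopoly output in proportion to the numbers $u_i+3h$ then pays every firm at least $u_i+3h$. So both alternatives of Theorem 4.4 fail. **Q.E.D.**

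Two natural questions remain open: how large $A$ must be as a function of $N$ and $h$, and whether Theorem 5.3 has an analogue in exact arithmetic.

## References

[1] I. Arieli and Y. Babichenko. Average testing and Pareto efficiency. *Journal of Economic Theory*, 147, 2012.

[2] G. Askenazi-Golan, D. Mergoni Cecchelli, E. Plumb, and C. Possnig. The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725.

[3] R. J. Aumann. The core of a cooperative game without side payments. *Transactions of the AMS*, 98, 1961.

[4] J. Asker, C. Fershtman, and A. Pakes. Artificial intelligence, algorithm design, and pricing. *AEA Papers and Proceedings*, 112, 2022.

[5] M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

[6] Q. Bertrand, J. Duque, E. Calvano, and G. Gidel. Self-play Q-learners can provably collude in the iterated prisoner's dilemma. arXiv:2312.08484.

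[7] E. Calvano, G. Calzolari, V. Denicolò, and S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 110, 2020.

[8] A. Dolgopolov. Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior*, 144, 2024.

[9] E. Even-Dar and Y. Mansour. Convergence of optimistic and incremental Q-learning. In *NIPS*, 2001.

[10] K. T. Hansen, K. Misra, and M. M. Pai. Algorithmic collusion: supra-competitive prices via independent algorithms. *Marketing Science*, 40, 2021.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[12] S. Huck, H.-T. Normann, and J. Oechssler. Through trial and error to collusion. *International Economic Review*, 45, 2004.

[13] R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo. Evolving aspirations and cooperation. *Journal of Economic Theory*, 80, 1998.

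[14] J. R. Marden, H. P. Young, and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52, 2014.

[15] J. L. Stimpson and M. A. Goodrich. Learning to cooperate in a social dilemma: a satisficing approach to bargaining. In *ICML*, 2003.

[16] L. Waltman and U. Kaymak. Q-learning agents in a Cournot oligopoly model. *Journal of Economic Dynamics and Control*, 32, 2008.

[17] C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.
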